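# Optimal Polynomial-Time Private Synthesis of Margins and Covariance using Elliptical Models, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Copula methods generate differentially private synthetic data from the margins of a table and a correlation matrix. They are usually justified by assuming that the real data have Gaussian dependence. In this paper we drop that assumption and determine how accurately any polynomial-time private algorithm can reproduce margins and covariance. Attributes are bounded, both errors are measured per attribute in quadratic Wasserstein distance, and our lower bounds assume that one-way functions exist.

For any prescribed discrete margins and worst-case dependence, the least achievable sum of the two errors equals the distance from the margins to Gaussian scale mixtures with a common mixing law. An elliptical synthesizer attains every split of this sum, up to arbitrarily small slack. We also determine the trade-off under any lower bound on the eigenvalues of the correlation matrix.

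The lower bounds follow from a structure theorem. For every discrete joint law, there are tables made of blocks of attributes with exactly that law, on which any efficient private synthesizer that preserves covariances produces blocks whose average law is nearly elliptical. It follows that elliptical sampling is minimax optimal, among such synthesizers, for every finite family of Lipschitz queries of fixed order.

## 1. INTRODUCTION

Differentially private (DP) synthetic data let analysts work with a table in its original format without spending further privacy budget. General mechanisms [2] produce accurate tables, but take time exponential in the number of attributes. Li, Xiong and Jiang [18] avoided this cost with DPCopula, which privately estimates the margins and a correlation matrix and then samples from a Gaussian copula. They proved convergence for data with Gaussian dependence. They left open which other copulas should be used, and how to select the best one for a dataset.

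Behind this lies a question about all synthesizers. The margins and covariance of a large table can be released almost exactly, and some table has these statistics, namely the real one. A copula sampler may nevertheless fail to reproduce them. Is that a defect of copulas, or must every efficient method lose as much? Ullman and Vadhan [22] showed that some small constant error is unavoidable for Boolean data. Their theorem does not identify the error, its dependence on the margins, or the best method.

**Our contributions.** We consider bounded attributes of any fixed dimension, which includes encoded categorical attributes, and tables with polynomially many rows. The margin error $e_M$ and the covariance error $e_C$ are the root-mean-square changes per attribute needed to give the synthetic data the right margins and the right covariance, respectively. All lower bounds assume one-way functions and concern worst-case dependence. All statements allow an arbitrarily small constant slack.

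1\) We determine the whole trade-off between the two errors (Theorems 4.2 and 5.2). For given discrete margins, and correlation matrices with eigenvalues at least $\lambda\in[0,1)$, the pairs achievable in polynomial time are those with
$$e_M+e_C\ \ge\ \Gamma_\lambda .$$
Here $\Gamma_\lambda$ is a transport distance that depends only on the margins and $\lambda$. For scalar attributes, $\lambda=0$ and accurate margins, an elliptical copula is optimal. For $\lambda>0$ the optimal method adds conditionally independent noise to an elliptical vector.

2\) We show that efficiency and privacy force elliptical structure (Theorem 5.1). Real blocks of attributes may follow any discrete law, however skewed or nonlinearly dependent. On suitable tables, a synthesizer that preserves covariances to a small constant accuracy must turn their average law into a nearly elliptical one. Hence no such synthesizer has better worst-case error than elliptical sampling on any finite family of Lipschitz queries of fixed order (Theorem 5.3).

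3\) We derive a rule for choosing the copula (Section 6). The Gaussian choice attains $\Gamma_0$ for uniform margins and for a class of other light-tailed margins. For binary attributes with a common frequency $p\le1/2$, it attains $\Gamma_0$ exactly when $p\ge p_*\approx0.27$. Below this threshold a zero-inflated Gaussian is optimal. We also show that $\Gamma_\lambda>0$ for every $\lambda<1$, unless all attributes are constant.

## 2. RELATED WORK

**Copula-based synthesis.** Private Gaussian copulas have been developed further for high-dimensional release [1], for data with empirical margins [6], and for Bayesian inference [24]. Without privacy, matching margins and correlations through a latent Gaussian is the NORTA method [5], which can fail on feasible inputs [14]. These works do not compare copulas with all efficient algorithms. The conditional-mean constraint in our definition of $\Gamma_\lambda$ is related to weak optimal transport [15].

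**Hardness of private synthetic data.** Dwork et al. [9] based hardness of synthesis on digital signatures. Ullman and Vadhan [22] combined signatures with probabilistically checkable proofs (PCPs) to reach two-way marginals. Lemma 5.4 is their tracing argument. Ghazi et al. recently extended such hardness to private coresets [12] and gave algorithms for structured workloads [13]. Boedihardjo, Strohmer and Vershynin [3] efficiently preserve *most* low-order marginals. That guarantee controls neither $e_C$ nor the largest error in a covariance.

**Gaussian rounding.** For fair bits, $\lambda=0$ and exact margins, our formula reduces to the constant $2/\pi$ of the little Grothendieck problem, and we claim no novelty for that number. Nesterov [19] gave the algorithm. Briët, Regev and Saket [4], following Guruswami et al. [16], proved matching NP-hardness.

From [4, 16] we take the idea of enforcing consistency by a linear subspace and then applying the central limit theorem. We need three further properties: an efficient decoder, tolerance of approximate consistency, and control of the whole output distribution for an arbitrary input law. Lemma 5.1 obtains the first two directly from the PCP theorem. It conditions on most coordinates of a tuple, in the spirit of Feige and Kilian [10]. Section 5.2 supplies the third. To our knowledge, the trade-off for general margins and eigenvalue bounds, and the structure theorem behind it, are new.

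## 3. PRELIMINARIES

A real table $X$ has $n$ rows and $m$ attributes, each with rational values in $[-1,1]^d$, where $d$ is fixed. A synthetic table $Y$ may have any number of rows and arbitrary rational entries. We identify a table with a uniformly random row.

For a vector of several attributes, $|y|^2$ is the *average* of their squared Euclidean norms. For a random vector, $\|Y\|^2=E|Y|^2$. The Wasserstein distances $W_1,W_2$ refer to $|\cdot|$. We use their standard properties [23], including gluing of couplings and convexity of $W_2^2$ under mixtures.

Table 1: Main notation

| Notation | Meaning |
|---|---|
| $F_j,\ \mu_j,\ C_j$ | margin, mean and covariance of attribute $j$ |
| $\Sigma_X$ | the $md\times md$ covariance matrix of $X$ |
| $D_X$ | its block diagonal part $\mathrm{diag}(C_1,\dots,C_m)$ |
| $\lVert\cdot\rVert_F,\ \lVert\cdot\rVert_{\max}$ | Frobenius norm, largest absolute entry |
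| $\Phi$ | standard normal distribution function |

### 3.1 Differential privacy and cryptographic tools

DEFINITION 3.1. *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if*
$$\Pr[\mathcal A(X)\in O]\le e^\epsilon\Pr[\mathcal A(X')\in O]+\delta$$
*for all events $O$ and all tables $X,X'$ that differ by replacing one row. It is $\epsilon$-DP if $\delta=0$.*

In lower bounds, an *efficient private synthesizer* runs in polynomial time and is $(\epsilon,\delta)$-DP with constant $\epsilon$ and $\delta=o(1/n)$. It receives $n=n(m)\ge m^3$ rows, where $n(m)$ is any polynomial.

We use two published results.

THEOREM 3.1 (SIGNATURES [21]). *If one-way functions exist, there is a signature scheme in which no polynomial-time adversary with a signing oracle can sign an unqueried message, except with negligible probability.*

THEOREM 3.2 (PCP THEOREM WITH WITNESS MAPS [7, 22]). *There are a constant $\beta\in(0,1)$ and polynomial-time algorithms that do the following. The first maps a Boolean circuit to a 3-CNF formula with three distinct variables in each clause. The second maps an accepted input of the circuit to a satisfying assignment. The third maps any assignment violating less than a $\beta$ fraction of the clauses to an accepted input.*

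This form follows by applying the assignment tester of [7] to the input encoded in an efficiently decodable error-correcting code.

### 3.2 Error measures

DEFINITION 3.2. *The margin error and the covariance error are given by*
$$e_M(X,Y)^2=\frac1m\sum_jW_2^2(X_j,Y_j),\qquad e_C(X,Y)=W_2\big(N(0,\Sigma_X),N(0,\Sigma_Y)\big).$$

Thus $e_C$ is the normalized Bures distance. By [11],
$$e_C(X,Y)=\min\{\|Y-EY-Y^*\|:\ EY^*=0,\ \mathrm{Cov}\,Y^*=\Sigma_X\},\tag{1}$$
where $Y^*$ may use additional randomness. The minimum is attained by a linear image of $Y-EY$ plus independent Gaussian noise. In particular, $e_C$ bounds the error in the root-mean-square residual of every orthogonal projection, as used in principal component analysis. The Powers–Størmer inequality [20] gives
$$e_C(X,Y)^2\le\sqrt d\,\|\Sigma_X-\Sigma_Y\|_F.\tag{2}$$

With unlimited time and polynomially many rows, both errors can be made arbitrarily small, by applying [2] to histogram cells and first and second moments. The limits proved below are therefore computational.

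### 3.3 Elliptical laws and the gap of the margins

A *scale* is a random variable $S\ge0$ with $ES^2=1$. We call the law of $\mu+SZ$ *elliptical* when $Z$ is a centered Gaussian vector independent of the scale $S$. The choice $S\equiv1$ gives the Gaussian copula. An inverse gamma law for $S^2$ gives a $t$ copula.

A table has *floor* $\lambda$ if $\Sigma_X\succeq\lambda D_X$. For nonconstant scalar attributes, this says that the correlation matrix has eigenvalues at least $\lambda$. Every table has floor $0$. Throughout, $\lambda\in[0,1)$ is a fixed rational number.

DEFINITION 3.3 (GAP). *A $(\lambda,S)$-latent vector is a random vector in $\mathbb R^d$ of the form*
$$L=\sqrt{1-\lambda}\,Sg+\sqrt\lambda\,\xi,$$
*where $g\sim N(0,I)$ is independent of $S$, $E[\xi\mid S,g]=0$, and $\mathrm{Cov}\,\xi=I$. For a law $F$ on $[-1,1]^d$ with mean $\mu$ and covariance $C$, let*
$$\gamma_\lambda(F,S)=\inf_L W_2\big(F,\ \mu+C^{1/2}L\big).$$
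*The gap of a list of margins is*
$$\Gamma_\lambda(F_1,\dots,F_m)=\inf_S\Big(\frac1m\sum_j\gamma_\lambda(F_j,S)^2\Big)^{1/2}.$$

So $\Gamma_0$ is the distance from the margins to elliptical laws with the same means and covariances and one common scale.

LEMMA 3.1. *For margins $F,F'$ with covariances $C,C'$, and scales $S,S'$,*
$$|\gamma_\lambda(F,S)-\gamma_\lambda(F',S)|\le W_2(F,F')+\|C^{1/2}-C'^{1/2}\|_F,$$
$$|\gamma_\lambda(F,S)^2-\gamma_\lambda(F,S')^2|\le4d\,W_1(S,S').$$

PROOF. A latent vector has identity covariance, and centering two laws does not increase their $W_2$ distance. Using the same $L$ for both margins gives the first bound.

For the second, couple $T\sim F$ with $(S,g,\xi)$. Then
$$\|T-\mu-C^{1/2}L\|^2=2\,\mathrm{tr}\,C-2E\langle T-\mu,C^{1/2}L\rangle .$$
Couple $S'$ optimally with $S$, independently of everything else given $S$. Replacing $S$ by $S'$ gives a $(\lambda,S')$-latent vector. Since $|T-\mu|\le2\sqrt d$ and $E|C^{1/2}g|\le\sqrt d$, the right side changes by at most $4d\,E|S-S'|$. □

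## 4. ELLIPTICAL SYNTHESIS

In this section we give an algorithm that splits the gap between the two errors in any proportion $t\in[0,1]$. We describe its steps, then prove its privacy and accuracy.

### 4.1 The algorithm

**Fixed transforms.** Let $\theta>0$ be small. The following objects depend only on $d,\lambda,t,\theta$, and are built into the algorithm.

Choose a finite $\theta$-net $\mathcal F$, in $W_2$, of the laws on $[-1,1]^d$. Choose also a finite $\theta$-net $\mathcal S$, in $W_1$, of the scales, consisting of finitely supported scales. It exists because a set of laws with bounded second moment is totally bounded in $W_1$.

For each $(F,S)\in\mathcal F\times\mathcal S$, couple $T\sim F$ with $U=\mu+C^{1/2}L$, for a latent vector $L$, so that $\|T-U\|\le\gamma_\lambda(F,S)+\theta$. Represent $T$ and $\xi$ as measurable functions of $(S,g,w)$, where $w$ is an independent uniform variable on $[0,1]$. Finally choose a step function $\Psi_{F,S}(S,g,w)$, with finitely many rational values, such that
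$$\|\Psi_{F,S}-(1-t)U-tT\|\le\theta.$$

**Algorithm 1** Elliptical synthesis

**Input:** A table $X$, a privacy budget $\epsilon$, an output size $N$.

**Output:** A synthetic table $Y$.

1. Partition $[-1,1]^d$ into cells of diameter at most $\theta$. For every attribute, add Laplace noise of magnitude $4m/(\epsilon n)$ to each cell frequency. Clip and normalize, and let $\hat F_j\in\mathcal F$ be nearest to the result.
2. Add Laplace noise of magnitude $8(md)^2/(\epsilon n)$ to all first and second moments. Form the estimates $\tilde\Sigma$ and $\tilde D$. Let $\tilde P$ be the positive semidefinite matrix nearest to $(\tilde\Sigma-\lambda\tilde D)/(1-\lambda)$ in Frobenius norm.
3. Choose the law $S\in\mathcal S$ that minimizes $\sum_j\gamma_\lambda(\hat F_j,S)^2$.
4. Generate each of $N$ rows independently:
   - a. Draw $S$, $Z\sim N(0,\tilde P)$, and uniform variables $w_1,\dots,w_m$, independently.
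   - b. Write $Z_j=\tilde P_{jj}^{1/2}g_j$ with $g_j\sim N(0,I)$, using fresh noise on the kernel of $\tilde P_{jj}$.
   - c. Output $\big(\Psi_{\hat F_j,S}(S,g_j,w_j)\big)_{j\le m}$.

For $d=1$, $\lambda=0$ and $t=1$, the optimal coupling is the quantile transform. Step 4 is then sampling from an elliptical copula, up to discretization. If also $S\equiv1$, it is the sampling step of DPCopula, applied to the Pearson correlation matrix.

**Privacy properties.**

THEOREM 4.1. *Algorithm 1 is $\epsilon$-DP on all tables.*

PROOF. The statistics in steps 1 and 2 have $\ell_1$ sensitivities at most $2m/n$ and $4(md)^2/n$. Each step is therefore $\epsilon/2$-DP by the Laplace mechanism [8]. The remaining steps are post-processing. □

**Computation complexity.** For fixed parameters, the algorithm uses $O(m^2(n+N)+m^3)$ arithmetic and sampling operations. As usual, we count matrix diagonalization as cubic and disregard finite precision in the sampling.

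### 4.2 Accuracy

THEOREM 4.2. *Fix $d,\lambda,t$ and $\eta>0$. There are $\theta$ and $K$ such that the following holds for every table with floor $\lambda$, whenever $n\ge Km^3/\epsilon$ and $N\ge Km^2$. With probability at least $1-\eta$,*
$$e_M(X,Y)\le(1-t)\Gamma_\lambda+\eta,\qquad e_C(X,Y)\le t\,\Gamma_\lambda+\eta,$$
*where $\Gamma_\lambda$ is the gap of the margins of $X$. If $t=0$, then also $\|\Sigma_Y-\Sigma_X\|_{\max}\le\eta$.*

PROOF. Call a quantity *small* if it can be made arbitrarily small with probability arbitrarily close to 1, uniformly in $X$, $m$ and $\epsilon$, by first decreasing $\theta$ and then increasing $K$.

The total absolute noise in step 1 has expectation $O_\theta(m^2/(\epsilon n))$, so $\max_jW_2(\hat F_j,F_j)$ is small. The matrix $P=(\Sigma_X-\lambda D_X)/(1-\lambda)$ is positive semidefinite and has diagonal blocks $C_j$. The noise in step 2 changes it by $O(m^3/(\epsilon n))$ in Frobenius norm, in probability. Projection onto the semidefinite cone is a contraction, so $\|\tilde P-P\|_F$ is small.

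Fix the results of steps 1–3. Let $Y'$ be one sampled row, and let $T=(T_j)$, $U=(U_j)$ and $(\xi_j)$ be the associated variables. By Lemma 3.1 and step 3, $\|T-U\|$ exceeds $\Gamma_\lambda$ by at most a small amount. Each $Y'_j$ is within $\theta$ of $(1-t)U_j+tT_j$, and $T_j\sim\hat F_j$. This proves the bound on $e_M$ for the law of $Y'$.

For the covariance, put
$$U'_j=\sqrt{1-\lambda}\,SZ_j+\sqrt\lambda\,C_j^{1/2}\xi_j.$$
Given $S,g_1,\dots,g_m$, the $\xi_j$ are independent and centered. Hence $\mathrm{Cov}\,U'=(1-\lambda)\tilde P+\lambda D_X$, whose Frobenius distance from $\Sigma_X$ is small. If $\hat C_j$ is the covariance of $\hat F_j$, then
$$\|U_j-EU_j-U'_j\|\le\|\hat C_j^{1/2}-\tilde P_{jj}^{1/2}\|_F+\|\hat C_j^{1/2}-C_j^{1/2}\|_F,$$
which is small uniformly in $j$. By (1) and (2), $e_C(X,U)$ is small. By Cauchy–Schwarz, so is $\|\Sigma_U-\Sigma_X\|_{\max}$. Since $\|Y'-U\|\le t\|T-U\|+\theta$, the bound on $e_C$ follows for $Y'$. When $t=0$ we have $\|Y'_j-U_j\|\le\theta$ for every $j$, which gives the entrywise bound.

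Finally, each $Y'_j$ takes values in a fixed finite set. For the table of $N$ samples, $E\,e_M(Y',Y)^2=O_\theta(N^{-1/2})$ and $E\|\Sigma_Y-\Sigma_{Y'}\|_F=O_\theta(m/\sqrt N)$. Both are small, and (2) completes the proof. □

## 5. OPTIMALITY

We now show that no efficient private synthesizer does better. We encode signatures as vectors in a subspace. Every vector near this subspace either has nearly elliptical coordinates or reveals a signature, and privacy excludes the second case. We first prove four lemmas, then the structure theorem and its consequences.

### 5.1 Consistent arrays are flat or revealing

Fix a formula from Theorem 3.2, with clause set $\mathcal C$, and an integer $k\ge2$. Let $\Omega_c$ be the seven satisfying assignments of clause $c$. For a tuple $v=(c_1,\dots,c_k)$, let $\Omega_v=\prod_i\Omega_{c_i}$, and call its elements *labels*.

An *array* $a$ assigns a vector $a_v(\alpha)$ in a Euclidean space $H$ to each $v\in\mathcal C^k$ and $\alpha\in\Omega_v$. With all averages uniform, put
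$$|a_v|^2=\sum_\alpha|a_v(\alpha)|^2,\qquad |a|^2=E_v|a_v|^2,\qquad M_v=\max_\alpha|a_v(\alpha)|.$$

Fix a position $i\le k$, a tuple $u\in\mathcal C^{k-1}$, and a label $\omega\in\Omega_u$. For $c\in\mathcal C$ and $\tau\in\Omega_c$, let $a_c(\tau)$ be the entry obtained by inserting $c$ into $u$ and $\tau$ into $\omega$ at position $i$. For a variable $x$ of $c$ and a bit $b$, let
$$s_c=\sum_\tau a_c(\tau),\qquad s_c(x,b)=\sum_{\tau(x)=b}a_c(\tau).$$
Let $\bar s=E_cs_c$ and $\bar s(x,b)=E_{c\ni x}s_c(x,b)$. All of these depend on $(i,u,\omega)$. The *inconsistency* of $a$ is $R(a)=E_{i,u,c}\,r_{i,u,c}^2$, where
$$r_{i,u,c}^2=\sum_\omega\Big(|s_c-\bar s|^2+\sum_{x\in c}\sum_b|s_c(x,b)-\bar s(x,b)|^2\Big).$$

For a satisfying assignment $z$ and $\chi\in H$, the *honest array* has $a_v(\alpha)=\chi$ when $\alpha$ is the restriction of $z$ to $v$, and is zero elsewhere. It has $R(a)=0$.

Each triple $(i,u,\omega)$ defines a *candidate assignment*. It gives $x$ the bit $b$ that maximizes $|\bar s(x,b)|$, with ties resolved to 0. Call $a$ *revealing* if some candidate violates less than a $\beta$ fraction of the clauses. Positive rescaling does not affect this property.

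LEMMA 5.1. *If $a$ is not revealing, then*
$$(E_vM_v^2)^{1/2}\le14\beta^{-1/2}\big(k^{-1/4}|a|+R(a)^{1/2}\big).$$

PROOF. Let $\Delta_{v,i}$ be the maximum of $\min(|a_v(\alpha)|,|a_v(\alpha')|)$ over pairs of labels that differ exactly at position $i$. Different positions use different pairs, so $\sum_i\Delta_{v,i}^4\le|a_v|^4$. Hence
$$E_{v,i}\Delta_{v,i}^2\le k^{-1/2}|a|^2.\tag{3}$$

Fix $(i,u)$ and let $M'=\max_\omega|\bar s|$. For a clause $c$, let $v$ be the tuple obtained by inserting it, and write $\Delta=\Delta_{v,i}$ and $r=r_{i,u,c}$. For each $\omega$, all seven vectors $a_c(\tau)$ except a largest one have norm at most $\Delta$. Applying this to the $\omega$ at which $M_v$ is attained gives
$$M_v\le|s_c|+6\Delta\le M'+r+6\Delta.\tag{4}$$

Now take the $\omega$ that attains $M'$, and let $z$ be its candidate. Suppose $z$ violates $c$, and let $\tau^*$ maximize $|a_c(\tau)|$. Since $\tau^*$ satisfies $c$, it disagrees with $z$ at some $x\in c$. The sum $s_c(x,z(x))$ has at most four terms and omits $\tau^*$, so its norm is at most $4\Delta$. By the definition of $z$,
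$$|\bar s(x,1-z(x))|\le|\bar s(x,z(x))|\le4\Delta+r.$$
Thus $|s_c(x,1-z(x))|\le4\Delta+2r$. Adding the two partial sums gives $|s_c|\le8\Delta+2r$, and so $M'\le8\Delta+3r$.

At least a $\beta$ fraction of clauses are violated, and $M'$ does not depend on $c$. Therefore $\beta M'^2\le E_c(8\Delta+3r)^2$. Take root-mean-square norms over $(i,u,c)$ in this inequality and in (4), and apply (3). □

### 5.2 Encoding an arbitrary law

A *template* is a nonconstant table with $h$ attributes and rows $f_1,\dots,f_q$. Let its mean be $\mu$ and its covariance $C$, with block diagonal part $D_0$. Put $\sigma^2=\mathrm{tr}\,C/h>0$. Take
$$H=\Big\{\chi\in\mathbb R^q:\sum_l\chi_l=0\Big\},\qquad|\chi|^2=\frac q{q-1}\sum_l\chi_l^2.$$

A *site* is a pair $(v,\pi)$, where $v\in\mathcal C^k$ and $\pi=(\pi_\alpha)_{\alpha\in\Omega_v}$ is a family of permutations of $\{1,\dots,q\}$. We map an array to a vector with $h$ attributes at each site:
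$$(Ja)_{v,\pi}=\sum_{\alpha\in\Omega_v}\ \sum_{l=1}^qa_v(\alpha)_l\,\big(f_{\pi_\alpha(l)}-\mu\big).$$

For fixed $v$ and uniform $\pi$, the summands indexed by $\alpha$ are independent and centered. Two different positions of a uniformly permuted template have cross-covariance $-C/(q-1)$. So summand $\alpha$ has covariance exactly $|a_v(\alpha)|^2C$. By Cauchy–Schwarz its norm is at most $\sqrt q\,\sigma|a_v(\alpha)|$. In particular $|Ja|=\sigma|a|$.

For a vector $y$ indexed by sites, let $a(y)$ be the array for which $Ja(y)$ is the orthogonal projection of $y$ onto the range of $J$. Define
$$Q(y)=|y-Ja(y)|^2+R(a(y)),\qquad V=\{y:Q(y)=0\},$$
and let $\Pi$ be the orthogonal projection onto the subspace $V$.

Each $a(y)_v$ is a fixed linear function of the boundedly many entries at the sites $(v,\cdot)$. Thus $Q$ is an average of sums of boundedly many squared linear forms, each with bounded $\ell_1$ norm. The absolute values of the coefficients of $Q$ therefore sum to at most a constant $K_0$, which depends only on $k$ and the template.

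LEMMA 5.2. *For every template and $\theta>0$ there are $k$ and $K_1$, independent of the formula, with the following property. Let $y$ be a finitely supported random vector for which $a(y)$ is never revealing, and let $y_{\rm site}$ be its value at an independent uniform site. Then there are $S_0\ge0$ and an independent $G\sim N(0,C)$ with $\|S_0G\|=\|Ja(y)\|$ and*
$$W_2(y_{\rm site},S_0G)\le\theta\|y\|+K_1\big(EQ(y)\big)^{1/2}.$$

PROOF. There is $\vartheta>0$, independent of $k$, such that for fixed $v$ and uniform $\pi$,
$$M_v\le\vartheta|a_v|\quad\Longrightarrow\quad W_2\big((Ja)_{v,\pi},|a_v|G\big)\le\tfrac12\theta\sigma|a_v|.$$
Indeed, normalize $|a_v|=1$. Along any sequence with $M_v\to0$, the sums converge weakly to $N(0,C)$ by Lindeberg's theorem. Their second moments are constant, so they converge in $W_2$.

If instead $M_v>\vartheta|a_v|$, the distance is at most $2\sigma|a_v|\le2\sigma M_v/\vartheta$. In both cases it is at most $\frac12\theta\sigma|a_v|+2\sigma M_v/\vartheta$.

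Take $a=a(y)$ and $S_0=|a_v|$, and mix these couplings over $y$ and $v$. By Lemma 5.1 and $\sigma|a(y)|\le|y|$, the distance from $(Ja(y))_{\rm site}$ to $S_0G$ is at most
$$\Big(\frac\theta2+\frac{28}{\vartheta\sqrt\beta}\,k^{-1/4}\Big)\|y\|+\frac{28\sigma}{\vartheta\sqrt\beta}\big(EQ(y)\big)^{1/2}.$$
Choose $k$ so that the first coefficient is at most $\theta$, and add $\|y-Ja(y)\|\le(EQ(y))^{1/2}$. □

### 5.3 The hard tables

Fix the template, $k$ and $\lambda$. Let $\nu$ be a security parameter; $o(1)$ refers to $\nu\to\infty$. We take $n$ divisible by $q$, so that the margins can be exact.

**Algorithm 2** Generating a hard table

1. Generate signature keys. Apply Theorem 3.2 to the circuit that accepts valid message–signature pairs.
2. Make $\nu$ copies of each site, and call each copy a *block*. A block has $h$ attributes, so $\nu\le m\le\mathrm{poly}(\nu)$.
3. For each *user* $i\le n/q$, sign the message $i$ and compute the corresponding satisfying assignment $z_i$. Give the user $q$ rows. In row $l$, every copy of site $(v,\pi)$ holds $f_{\pi_\alpha(l)}$, where $\alpha$ is the restriction of $z_i$ to $v$.
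4. If $\lambda=0$, set $\rho=1$. Otherwise choose a dyadic $\rho>0$ with $m^{-1/4}\le1-\lambda-\rho^2\le2m^{-1/4}$. Independently for each user and attribute, with probability $1-\rho$, shuffle that user's $q$ values of that attribute uniformly.

Every attribute has exactly the margin of the corresponding template attribute. If $\lambda=0$, every block has exactly the joint law of the template.

For a vector $y$ indexed by blocks, let $\bar y$ be its average over the copies of each site, and let $y^\perp=y-\bar y$. We view $\bar y$ either as indexed by sites or as constant across copies; its norm is the same. We write $y_{\rm blk}$ for the value at an independent uniform block.

LEMMA 5.3. *With probability $1-o(1)$, the table $X$ has floor $\lambda$, and every centered random vector $Y^*$ with covariance $\Sigma_X$ satisfies*
$$\|\Pi\bar Y^*\|=\sqrt{1-\lambda}\,\sigma+o(1),\qquad\|\bar Y^*-\Pi\bar Y^*\|=o(1),$$
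$$EQ(\bar Y^*)=o(1),\qquad\mathrm{Cov}\big(Y^{*\perp}_{\rm blk}\big)=\lambda D_0+o(1).$$

PROOF. Let $X^0$ be the centered table after step 3. Its row $(i,l)$ is $Ja$, where $a$ is the honest array for $z_i$, and $\chi$ is the $l$th unit vector minus $\mathbf 1/q$. This $\chi$ has norm 1. Thus every row of $X^0$ is constant across copies, lies in $V$, and has norm $\sigma$.

Given $X^0$, the matrix $\Sigma_X$ is an average of $n/q$ independent matrices with bounded entries. Its expectation is
$$\Sigma'=\rho^2\Sigma_{X^0}+(1-\rho^2)D_X.$$
Hence $E\|\Sigma_X-\Sigma'\|_F^2=O(m^2/n)=O(1/m)$, and $\|\Sigma_X-\Sigma'\|_F\le m^{-1/3}$ with probability $1-o(1)$. Both matrices vanish on the kernel of $D_X$, whose nonzero eigenvalues are bounded below. Since $\Sigma'\succeq(\lambda+m^{-1/4})D_X$, the floor follows.

The four quantities in the statement depend only on the covariance, and change by $o(1)$ when $\Sigma_X$ is replaced by $\Sigma'$. For $Q$ this uses the bound $K_0$. We may therefore evaluate them on $\rho X^0+\sqrt{1-\rho^2}\,Z$, with $Z\sim N(0,D_X)$ independent of $X^0$. The covariance of $\bar Z$ has entries $O(1/\nu)$, and $Z^\perp_{\rm blk}$ has covariance $(1-1/\nu)D_0$. All four claims follow. □

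LEMMA 5.4. *Assume one-way functions exist, and run an efficient private synthesizer on $X$. With probability $1-o(1)$, no row $y$ of the centered output has $a(\bar y)$ or $a(\Pi\bar y)$ revealing.*

PROOF. Given the verification key and the output, a tracer computes all these arrays by rational linear algebra and tests all their candidates. This takes polynomial time. If an array is revealing, the tracer uses Theorem 3.2 to output one valid message–signature pair. By unforgeability, the probability of a message outside $\{1,\dots,n/q\}$ is negligible.

Let $p_i$ be the probability that the message is $i$. Let $p_i'$ be the same probability when the $q$ rows of user $i$ are replaced by zeros. The modified table can be generated without signing $i$. A forger that picks $i$ uniformly thus succeeds with probability $(q/n)\sum_ip_i'$, so $\sum_ip'_i$ is negligible. Applying privacy $q$ times gives $p_i\le e^{q\epsilon}(p_i'+q\delta)$. Therefore
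$$\sum_ip_i\le e^{q\epsilon}\Big(\sum_ip_i'+n\delta\Big)=o(1).\qquad\square$$

### 5.4 Efficient synthesis forces elliptical structure

The *pooled law* $P_Y$ is the law of a uniform block in a uniform row of the centered output. Let $\mathcal E_\lambda$ be the set of laws of
$$\sqrt{1-\lambda}\,SG+\sqrt\lambda\,\Xi,$$
where $S$ is a scale, $G\sim N(0,C)$ is independent of $S$, $E[\Xi\mid S,G]=0$, and $\mathrm{Cov}\,\Xi=D_0$. In particular, $\mathcal E_0$ consists of the centered elliptical laws with the covariance of the template.

THEOREM 5.1 (STRUCTURE). *Assume one-way functions exist. For every template, $\lambda$ and $\eta>0$, there are $k$ and $\zeta>0$ with the following property. For every efficient private synthesizer run on the table $X$ of Algorithm 2, with probability $1-o(1)$, the table has floor $\lambda$ and:*

*(i) $W_2(P_Y,\mathcal E_\lambda)\le e_C(X,Y)+\eta$;*

*(ii) if $\|\Sigma_Y-\Sigma_X\|_{\max}\le\zeta$, then $W_2(P_Y,\mathcal E_\lambda)\le\eta$.*

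PROOF. Take $k$ from Lemma 5.2 with $\theta=\eta/(2\sigma)$. Fix tables $X,Y$ that satisfy Lemmas 5.3 and 5.4, and center $Y$. Put $\sigma_1=\sqrt{1-\lambda}\,\sigma>0$.

We use the following adjustment twice. Suppose $E[B\mid S,G]=0$ and $\mathrm{Cov}\,B$ tends to $\lambda D_0$. Then there is $\Xi$, as in the definition of $\mathcal E_\lambda$, with $\|B-\sqrt\lambda\,\Xi\|\to0$. For $\lambda>0$, project $B$ onto the range of $D_0$ and correct its covariance there by a linear map tending to the identity. For $\lambda=0$, take an independent Gaussian $\Xi$.

(i) Choose $Y^*$ attaining (1), and put $A=\Pi\bar Y$. The three parts $\Pi\bar y$, $\bar y-\Pi\bar y$ and $y^\perp$ lie in orthogonal subspaces. Lemma 5.3 and the triangle inequality therefore give
$$\Big((\|A\|-\sigma_1)^2+\|\bar Y-A\|^2+\|Y^\perp-Y^{*\perp}\|^2\Big)^{1/2}\le e_C+o(1).\tag{5}$$

Suppose $\|A\|>0$, and let $A'=\sigma_1A/\|A\|$. The left side of (5) equals $\|Y-A'-Y^{*\perp}\|$. The vector $A'$ lies in $V$, and its array is never revealing. By Lemma 5.2, $A'_{\rm site}$ can be coupled within distance $\theta\sigma$ of some $S_0G$ with $\|S_0G\|=\sigma_1$. Thus $S_0=\sqrt{1-\lambda}\,S$ for a scale $S$.

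Glue $(S,G)$ to $(Y,Y^*,\text{site})$ along this coupling, and then choose a copy of the site independently and uniformly. Let $B$ be the value of $Y^{*\perp}$ at this block. These values sum to zero over the copies, so $E[B\mid S,G]=0$. Lemma 5.3 gives $\mathrm{Cov}\,B=\lambda D_0+o(1)$. After the adjustment,
$$\big\|Y_{\rm blk}-\sqrt{1-\lambda}\,SG-\sqrt\lambda\,\Xi\big\|\le e_C+\eta/2+o(1).$$

If $\|A\|=0$, take $S\equiv1$ and an independent $G$. Then $\|Y_{\rm blk}-\sqrt{1-\lambda}\,G-B\|$ equals the left side of (5), and the same conclusion holds.

(ii) The functions $|\bar y|^2$ and $Q(\bar y)$, and the second moments of $y^\perp_{\rm blk}$, are quadratic forms in $y$ whose coefficients have bounded absolute sums. So Lemma 5.3 gives
$$\|\bar Y\|^2=\sigma_1^2,\qquad EQ(\bar Y)=0,\qquad\mathrm{Cov}(Y^\perp_{\rm blk})=\lambda D_0,$$
each up to an error $O(\zeta)+o(1)$. The implied constants depend only on $k$ and the template.

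Apply Lemma 5.2 to $\bar Y$. It gives a coupling with $S_0G$ at distance at most $\eta/2+O(\sqrt\zeta)+o(1)$. Moreover,
$$\|S_0G\|^2=\|Ja(\bar Y)\|^2=\sigma_1^2+O(\zeta)+o(1).$$
Rescaling $S_0$ to $\sqrt{1-\lambda}\,S$, with $S$ a scale, costs $O(\zeta)+o(1)$. Glue as in (i), now with $B=Y^\perp_{\rm blk}$, and apply the adjustment. For small enough $\zeta$ and large $\nu$, the total distance is at most $\eta$. □

### 5.5 The exact trade-off

THEOREM 5.2. *Assume one-way functions exist. Let $F_1,\dots,F_h$ be finitely supported laws on $[-1,1]^d$, with rational atoms and with probabilities that are multiples of $1/q$. Let $\Gamma_\lambda$ be their gap, and let $\eta>0$. There are $\zeta>0$ and a family of random tables, with $q$ dividing $n$, in which each $F_j$ is the margin of $m/h$ attributes, such that the following holds. For every efficient private synthesizer, with probability $1-o(1)$, the table has floor $\lambda$ and*
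$$e_M(X,Y)+e_C(X,Y)\ge\Gamma_\lambda-\eta.$$
*On the same event, $\|\Sigma_Y-\Sigma_X\|_{\max}\le\zeta$ implies $e_M(X,Y)\ge\Gamma_\lambda-\eta$.*

PROOF. If all margins are point masses, the gap is zero. Otherwise apply Theorem 5.1 to any $q$-row template with these margins. Let $F_j^0$ be $F_j$ centered, and let $P_j$ be the $j$th margin of $P_Y$. Centering does not increase $W_2$, and $W_2^2$ is convex, so
$$\frac1h\sum_jW_2^2(F_j^0,P_j)\le e_M^2.$$

Let $E\in\mathcal E_\lambda$ have scale $S$. Its $j$th margin $E_j$ is the law of $C_j^{1/2}L$ for a $(\lambda,S)$-latent vector $L$. To see this, whiten $G_j$ and $\Xi_j$, adding independent Gaussian noise on the kernel of $C_j$. Therefore
$$\Gamma_\lambda\le\Big(\frac1h\sum_jW_2^2(F_j^0,E_j)\Big)^{1/2}\le e_M+W_2(P_Y,E).$$
Take the infimum over $E$ and use the two parts of Theorem 5.1. □

Repeating a list of margins does not change its gap. Theorems 4.2 and 5.2 therefore match at every point of the segment $e_M+e_C=\Gamma_\lambda$. They also show that the optimal margin error tends to $\Gamma_\lambda$ as the permitted entrywise covariance error tends to zero.

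### 5.6 Other queries

Fix an order $\ell$ and a finite set $\mathcal W$ of efficiently computable functions on $\mathbb R^{\ell d}$, each 1-Lipschitz in the Euclidean norm. Define
$$e_{\mathcal W}(X,Y)=\max_I\max_{\psi\in\mathcal W}|E\psi(X_I)-E\psi(Y_I)|,$$
where $I$ ranges over tuples of $\ell$ distinct attributes. The error of the best elliptical fit, and its worst case, are
$$\Lambda(X)=\inf_Se_{\mathcal W}\big(X,\ EX+S\cdot N(0,\Sigma_X)\big),\qquad\Lambda^*=\sup_X\Lambda(X).$$
Call $Y$ *$\zeta$-faithful* if all its means and covariances are within $\zeta$ of those of $X$.

THEOREM 5.3. *Let $\eta>0$.*

*(i) For fixed $\epsilon$, a polynomial-time $\epsilon$-DP elliptical sampler, given a sufficiently large polynomial number of rows, is $\eta$-faithful and has $e_{\mathcal W}\le\Lambda(X)+\eta$ with probability at least $1-\eta$.*

*(ii) If one-way functions exist, there are $\zeta>0$ and a family of random tables on which every efficient private synthesizer has probability $o(1)$ of being $\zeta$-faithful with $e_{\mathcal W}\le\Lambda^*-\eta$.*

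PROOF. (i) Run step 2 of Algorithm 1 with $\lambda=0$, obtaining a mean $\tilde\mu$ and a matrix $\tilde P$. For each $S\in\mathcal S$, sample a table $Y^S$ from $\tilde\mu+S\cdot N(0,\tilde P)$. By Chebyshev's inequality, polynomially many rows make all moments and all $O(m^\ell)$ query answers accurate for the sampled laws. Replacing a scale by its nearest point in $\mathcal S$ changes each answer by at most $\sqrt{\ell d}\,\theta$. By (2), the noise in the moments changes the answers by a uniformly small amount.

So with high probability every $Y^S$ is $\eta$-faithful, and one has error at most $\Lambda(X)+\eta/2$. For fixed $Y^S$, the score $e_{\mathcal W}(X,Y^S)$ has sensitivity at most $2\sqrt{\ell d}/n$. Release these constantly many scores by the Laplace mechanism with budget $\epsilon/2$, and output the table with the smallest noisy score.

(ii) We may assume $\Lambda^*\ge\eta$. Take a template $X_0$, with $h$ attributes and mean $\mu$, such that $\Lambda(X_0)>\Lambda^*-\eta/2$. Apply Theorem 5.1(ii) with $\lambda=0$ and accuracy $\eta'$. If $Y$ is $\zeta$-faithful, its uncentered pooled law is within $2\eta'+\sqrt d\,\zeta$ of some law $\mu+SG$.

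Some query differs by at least $\Lambda(X_0)$ between that law and the template. Its difference between the pooled law and the template is thus at least
$$\Lambda(X_0)-\sqrt h\,(2\eta'+\sqrt d\,\zeta),$$
which exceeds $\Lambda^*-\eta$ for small $\eta'$ and $\zeta$. Every real block has the law of the template, so this difference is the average of the signed errors over the blocks. Some block has at least this error. □

## 6. CHOOSING THE COPULA

By Sections 4 and 5, selecting an optimal model amounts to minimizing over one law $S$. We first show that the gap never vanishes for nonconstant bounded data, and then solve the minimization in two cases.

PROPOSITION 6.1. *If some margin is not a point mass, then $\Gamma_\lambda>0$ for every $\lambda<1$.*

PROOF. Let $T\sim F$ be coupled with a latent vector. Conditional expectation given $(S,g)$ is a contraction and removes $\xi$. Since $|T-\mu|\le2\sqrt d$,
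$$\gamma_\lambda(F,S)^2\ge E\big(\sqrt{1-\lambda}\,S|C^{1/2}g|-2\sqrt d\big)_+^2 .$$
The integrand is convex in $S^2$. By Jensen's inequality, the right side is at least its value at $S\equiv1$, which is positive when $C\ne0$. □

For the rest of this section, $d=1$ and $\lambda=0$. For a margin of variance $\sigma^2$,
$$\gamma_0(F,S)^2=2\sigma^2-2\sigma\max E[(T-\mu)Sg],\tag{6}$$
where the maximum is over couplings with $T\sim F$.

PROPOSITION 6.2. *Suppose that for every margin $F$, the function*
$$x\mapsto\frac{F^{-1}(\Phi(x))-F^{-1}(\Phi(-x))}{x}$$
*is nonincreasing on $(0,\infty)$. Then $S\equiv1$ attains $\Gamma_0$.*

PROOF. Let $\psi$ be a convex antiderivative of $F^{-1}\circ\Phi-\mu$, with convex conjugate $\psi^*$. Then
$$E[(T-\mu)Sg]\le E\psi(Sg)+E\psi^*(T-\mu),$$
with equality for $S\equiv1$ and $T=F^{-1}(\Phi(g))$. The hypothesis says that $\psi(\sqrt u)+\psi(-\sqrt u)$ is concave in $u$. Symmetry of $g$ and Jensen's inequality give $E\psi(Sg)\le E\psi(g)$. Now use (6). □

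For binary attributes, put $I(u)=\Phi'(\Phi^{-1}(u))$. Let $p_*\approx0.2703$ maximize $I(u)^2/u$ on $(0,1/2]$, and let $c_*\approx0.4049$ be the maximum. The same maximization underlies Kelley's 27 percent rule in test theory [17].

PROPOSITION 6.3. *Let all attributes have the same two-point margin, with variance $\sigma^2$ and smaller probability $p\le1/2$. Then $\Gamma_0^2=2\sigma^2(1-\sqrt\kappa)$, where*
$$\kappa=\frac{c_*}{1-p}\quad(p\le p_*),\qquad\kappa=\frac{I(p)^2}{p(1-p)}\quad(p\ge p_*).$$
*The scale $S\equiv1$ is optimal exactly when $p\ge p_*$. For $p<p_*$, an optimal scale has $S^2=p_*/p$ with probability $p/p_*$, and $S=0$ otherwise.*

PROOF. By (6) and symmetry, $\sqrt{\kappa p(1-p)}$ is the supremum of $E[1_ASg]$ over scales $S$ and events $A$ of probability $p$. Put $u=\Pr[A\mid S]$. Given $S$, the best event is an upper tail of $g$. Hence
$$E[1_ASg]\le E[S\,I(u)]\le\big(EI(u)^2\big)^{1/2}.$$

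The function $f=I^2$ is symmetric about $1/2$, and $f''(u)=2(\Phi^{-1}(u)^2-1)$. The function $uf'-f$ has derivative $uf''$. It starts at zero, increases up to $u=\Phi(-1)$, and then decreases to a negative value at $1/2$. Thus $p_*$ is unique and lies where $f$ is concave.

It follows that $f$ has a concave majorant $\hat f$ equal to $c_*u$ on $[0,p_*]$, to $f$ on $[p_*,1-p_*]$, and to $c_*(1-u)$ on the rest. Jensen's inequality gives $EI(u)^2\le\hat f(p)$. The stated scales attain this bound, using $u=p$ when $p\ge p_*$ and $u=p_*1_{\{S>0\}}$ otherwise. For $p<p_*$, the scale $S\equiv1$ gives only $f(p)<\hat f(p)$. □

Table 2 evaluates these formulas. By Lemma 3.1, the first row is also the limit for fine discretizations of a uniform margin. For uniform margins, the correlation matrix is the matrix of Spearman rank correlations.

Table 2: The gap in units of one standard deviation

| Margin | $\gamma_0(F,1)/\sigma$ | $\Gamma_0/\sigma$ | Optimal model |
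|---|---|---|---|
| Uniform | 0.214 | 0.214 | Gaussian |
| Binary, $p=0.5$ | 0.636 | 0.636 | Gaussian |
| Binary, $p=0.1$ | 0.911 | 0.811 | zero-inflated Gaussian |
| Binary, $p=0.01$ | 1.210 | 0.849 | zero-inflated Gaussian |
| Binary, $p\to0$ | 1.414 | 0.853 | zero-inflated Gaussian |

## 7. CONCLUSIONS

Assuming one-way functions, we determined the worst-case trade-off between margin error and covariance error for polynomial-time private synthesis, for all bounded discrete margins and every eigenvalue floor. Elliptical models, with conditionally independent noise when the floor is positive, attain it. This justifies the copula approach without assuming that the data follow the model: on hard tables, efficient private synthesizers that preserve covariance produce such structure themselves.

Several questions remain. Our lower bounds are asymptotic, and the hard tables have a polynomial number of attributes whose degree grows as $\eta$ decreases. Better methods may well exist for data with additional structure. We have not optimized the number of rows or the size of the fixed nets. We have also not determined the trade-off at a fixed positive entrywise covariance error, or for discontinuous queries such as range counts.
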